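# A SHORT PROOF OF THE BUCKDAHN–MA THEOREM ON PATHWISE STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buckdahn and Ma [*SIAM J. Control Optim.*, 45 (2007), pp. 2224–2256] characterized the value function of a pathwise stochastic control problem as the unique stochastic viscosity solution of a stochastic Hamilton–Jacobi–Bellman (HJB) equation. We give a short proof of this theorem and of the Bellman principle under their hypotheses: a compact control set, bounded Lipschitz controlled coefficients, a bounded continuous terminal cost, and an exogenous noise coefficient with four bounded derivatives. Uniqueness, which fails without a growth restriction, is proved among random fields of pathwise polynomial growth. After a Doss–Sussmann transformation we freeze the exogenous path. Backward induction then gives the Bellman principle, and one family of smooth test functions gives both halves of the comparison theorem. The proof uses no rough paths, no measurable selection theorem, and no Crandall–Ishii lemma.

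**Key words.** pathwise stochastic control, Bellman principle, Doss–Sussmann transformation, stochastic viscosity solutions, shaking of coefficients

**AMS subject classifications.** 93E20, 49L25, 60H10, 60H15

## 1. Introduction.

This paper concerns the *pathwise stochastic control problem* of Lions and Souganidis [15]. The state is driven by two independent Brownian motions,
$$dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t+\theta(X_t)\circ dB_t,\qquad X_s=x. \tag{1.1}$$
The control $\alpha$ may depend only on $W$, while the cost is conditioned on the whole path of $B$. One may think of an investor who evaluates strategies in the light of private information $B$, but must trade on the public information $W$. The value function
$$V(s,x)=\operatorname*{essinf}_{\alpha}E\{H(X_T^{s,x,\alpha})\mid\mathcal F_T^B\} \tag{1.2}$$
is a random field. With $\mathcal L^u=\frac12\operatorname{tr}\{\sigma\sigma^T(x,u)D^2\}+b(x,u)\cdot D$, its HJB equation is
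$$dV+\min_{u\in U}\mathcal L^uV\,ds+DV\,\theta(x)\circ dB_s=0,\qquad V(T,\cdot)=H. \tag{1.3}$$

Buckdahn and Ma proved a Bellman principle for this problem and showed that $V$ is the unique stochastic viscosity solution of (1.3) [4, Theorems 6.1 and 7.4]. The infimum in (1.2) need not admit a minimizing sequence. They therefore work with two auxiliary problems, several kinds of minimizing sequences, and conditional continuity estimates. For uniqueness they refer to the method of [3, Part II], which involves extensions of the section theorem and of the Crandall–Ishii lemma.

We reprove these results, in all dimensions, under the hypotheses (H1)–(H3) of [4], recalled in section 2. Two conventions that are not written in [4] have to be supplied: test inequalities are imposed only before time $T$, and uniqueness needs a growth class, for which we take polynomial growth. Remark 6.6 shows that the statement is false if either is simply omitted.

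After the transformation used in [4], we fix the path of $B$ and argue as follows.

1. For step controls with finitely many values, dynamic programming is backward induction. A monotone limit gives the Bellman principle.
2. Shaking the coefficients and mollifying gives smooth subsolutions close to the value function. Hence every supersolution lies above it. The same statement for a *one-point* control set, with signs reversed, puts every subsolution below the step-control values. No second comparison argument is needed.
3. Countably many controls suffice to identify (1.2) with the frozen value. Countably many polynomials suffice to identify stochastic viscosity solutions with pathwise ones.

The ingredients have a history. Freezing the noise is the viewpoint of [15] and of the rough path literature [5, 6, 8, 9]. The closest work is that of Friz, Lê, and Zhang [8], who obtain the Bellman principle and identify (1.2) with a frozen value by means of rough SDEs and measurable selection. They treat bounded $\theta$ of lower regularity and non-Brownian noise, which we do not. Horst and Zhang [9] combine freezing with a Doss–Sussmann transformation for affine $\theta$. Step 1 is the construction of Nisio [16] and Krylov [10]. Shaking is due to Krylov [11]; see also [1]. Proving uniqueness by comparison with the value function goes back to Lions [14], and Qiu [18] has recently used shaken values in this way for backward stochastic HJB equations with adapted coefficients. Our contribution is to arrange these ideas into a short, complete proof. No dynamic programming or comparison theorem is quoted.

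Section 2 fixes the setting, and section 3 removes the integral against $B$. Sections 4 and 5 treat the frozen problem. Section 6 returns to the random problem and proves the main theorem. The appendix proves a flow estimate that is immediate when $B$ is one-dimensional, the case written out in [4].

## 2. Problem formulation and preliminaries.

Let $W$ and $B$ be independent Brownian motions on $[0,T]$, of dimensions $d$ and $m$, with augmented filtrations $\mathbf F^W$ and $\mathbf F^B$. Put $\mathbf F=\mathbf F^W\vee\mathbf F^B$ and $\mathbf G=\{\mathcal G_t\}$, where $\mathcal G_t=\mathcal F^W_t\vee\mathcal F^B_T$. Every object below is a functional of $(B,W)$. We may therefore work on the product of the two Wiener spaces, and we write $\omega$ for the path of $B$.

Let $(U,d_U)$ be a compact metric space. The $U$-valued $\mathbf F^W$-progressive processes form the set $\mathcal A$ of *admissible controls*. The $U$-valued $\mathbf G$-progressive processes form the set $\widetilde{\mathcal A}$ of *wider-sense controls*. The standing assumptions are the following.

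**(H1)** The functions $b:\mathbb R^n\times U\to\mathbb R^n$ and $\sigma:\mathbb R^n\times U\to\mathbb R^{n\times d}$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.

**(H2)** The function $\theta:\mathbb R^n\to\mathbb R^{n\times m}$ is of class $C^4$, and its derivatives of orders one to four are bounded. The function itself may be unbounded.

**(H3)** The function $H$ belongs to $C_b$, the space of bounded continuous functions on $\mathbb R^n$.

Write $\theta_k$ and $\sigma_j$ for the columns of $\theta$ and $\sigma$. The Itô form of (1.1) has the additional drift $c=\frac12\sum_kD\theta_k\,\theta_k$, which is locally Lipschitz and of linear growth. Thus (1.1) has a unique solution $X^{s,x,\alpha}$ for each $\alpha\in\mathcal A$, and $V$ is defined by (1.2) with $\alpha$ ranging over $\mathcal A$.

We set $\langle z\rangle=(1+|z|^2)^{1/2}$. A function $w$ on $[0,T]\times\mathbb R^n$ has *polynomial growth* if $|w(t,z)|\le K\langle z\rangle^p$ for some $K$ and $p$. For a random field, both may depend on $\omega$.

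## 3. The Doss–Sussmann transformation.

In this section we straighten the motion caused by $B$, using the flow
$$\eta_t(z)=z+\int_0^t\theta(\eta_r(z))\circ dB_r. \tag{3.1}$$

**Lemma 3.1.** *Assume* (H2). *Then $\eta$ has a version with the following properties, almost surely.*

(i) *$\eta$, $D\eta$, and $D^2\eta$ are continuous in $(t,z)$, and $D^2\eta$ is locally Lipschitz in $z$, uniformly in $t$.*

(ii) *$D\eta$ is invertible, and for some $K=K(\omega)<\infty$,*
$$|D\eta_t(z)|+|[D\eta_t(z)]^{-1}|+|D^2\eta_t(z)|\le K\langle z\rangle^{1/4}\qquad\text{on }[0,T]\times\mathbb R^n.$$

*Proof.* If $m=1$, then $\eta_t=\Phi_{B_t}$, where $\Phi$ is the flow of the ODE $\dot y=\theta(y)$. By Gronwall's inequality, $(D\Phi_r)^{-1}$ and the first three spatial derivatives of $\Phi_r$ are bounded by $Ce^{C|r|}$. The case of general $m$ is proved in the appendix. ∎

Hadamard's theorem (see [17]) says that a $C^1$ map $f:\mathbb R^n\to\mathbb R^n$ with $|[Df(z)]^{-1}|\le K\langle z\rangle$ is a diffeomorphism. So $\eta_t$ has a $C^2$ inverse $\zeta_t$. By the implicit function theorem, $(t,z)\mapsto(t,\eta_t(z))$ is a homeomorphism of $[0,T]\times\mathbb R^n$. By (ii), $\eta$ has polynomial growth. Define
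$$\widetilde\sigma(t,z,u)=[D\eta_t(z)]^{-1}\sigma(\eta_t(z),u),$$
$$\widetilde b(t,z,u)=[D\eta_t(z)]^{-1}\Big\{b(\eta_t(z),u)-\frac12\sum_jD^2\eta_t(z)(\widetilde\sigma_j,\widetilde\sigma_j)\Big\},$$
and let $\widetilde{\mathcal L}^u_t=\frac12\operatorname{tr}\{\widetilde\sigma\widetilde\sigma^TD^2\}+\widetilde b\cdot D$. The chain rule gives
$$\widetilde{\mathcal L}^u_t(h\circ\eta_t)=(\mathcal L^uh)\circ\eta_t,\qquad h\in C^2(\mathbb R^n). \tag{3.2}$$
Each term of $\widetilde b$ and $\widetilde\sigma$ contains at most four factors of size $\langle z\rangle^{1/4}$. Hence, for almost every $\omega$, the following condition holds.

**(C)** The functions $\widetilde b$ and $\widetilde\sigma$ are continuous on $[0,T]\times\mathbb R^n\times U$. They are locally Lipschitz and of at most linear growth in $z$, uniformly in $(t,u)$.

For $\beta\in\widetilde{\mathcal A}$ and an $\mathcal F^B_T$-measurable $\xi$, localization then gives a unique solution $F=F^{s,\xi,\beta}$ of
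$$dF_t=\widetilde b(t,F_t,\beta_t)\,dt+\widetilde\sigma(t,F_t,\beta_t)\,dW_t,\qquad F_s=\xi. \tag{3.3}$$

**Lemma 3.2.** *Assume* (H1) *and* (H2). *For $\alpha\in\mathcal A$ we have $X^{s,x,\alpha}_t=\eta_t(F_t^{s,\zeta_s(x),\alpha})$ for all $t\in[s,T]$, almost surely.*

*Proof.* Here $F$ is $\mathbf F$-adapted. The field $\eta$ is a continuous $C^2$-valued process whose Itô coefficients $c(\eta)$ and $\theta(\eta)$ are also $C^2$ in $z$. So the Itô–Ventzell formula [12, Theorem 3.3.1] applies. Its cross term vanishes because $[F,B]=0$, and it reads
$$d[\eta_t(F_t)]=c(\eta_t(F_t))\,dt+\theta(\eta_t(F_t))\,dB_t+D\eta_t(F_t)\,dF_t+\frac12\sum_jD^2\eta_t(F_t)(\widetilde\sigma_j,\widetilde\sigma_j)\,dt.$$
The last two terms add up to $b(\eta_t(F_t),\alpha_t)\,dt+\sigma(\eta_t(F_t),\alpha_t)\,dW_t$. Thus $\eta_t(F_t)$ solves the Itô form of (1.1), and pathwise uniqueness applies. ∎

## 4. The Bellman principle for the frozen problem.

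In this section and the next, $\widetilde b$ and $\widetilde\sigma$ are arbitrary *deterministic* coefficients satisfying (C), and $W$ is the only source of randomness. For $f\in C_b$ and $s\le t$, put
$$N_{s,t}f(z)=\inf_{\alpha\in\mathcal A}Ef(F^{s,z,\alpha}_t),\qquad P^u_{s,t}f(z)=Ef(F_t^{s,z,u}),$$
where $u\in U$ stands for a constant control. Linear growth gives, uniformly in the control,
$$E\sup_r|F_r^{s,z,\alpha}|^2\le C\langle z\rangle^2,\qquad E|F_r^{s,z,\alpha}-z|^2\le C\langle z\rangle^2(r-s). \tag{4.1}$$
We equip $\mathcal A$ with the separable pseudometric $\rho(\alpha,\alpha')=E\int_0^Td_U(\alpha_r,\alpha'_r)\,dr$.

**Lemma 4.1.** *Assume* (C), *and let $f\in C_b$. For every $R$, the map $(s,z,\alpha)\mapsto f(F_t^{s,z,\alpha})$ is uniformly continuous from $[0,t]\times\{|z|\le R\}\times\mathcal A$ to $L^1$. In particular, $N_{s,t}f(z)$ and $P^u_{s,t}f(z)$ are bounded and continuous in $(s,z)$.*

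*Proof.* Let $F$ and $F'$ correspond to $(s,z,\alpha)$ and $(s',z',\alpha')$, each held constant before its starting time. Let $\tau$ be the first time that either has norm $L>R$. By (4.1), $P(\tau\le T)\le C(1+R^2)/L^2$. Gronwall's inequality gives
$$E|F_{t\wedge\tau}-F'_{t\wedge\tau}|^2\le C_L\Big(|z-z'|^2+|s-s'|+E\int_0^T\varpi_L(d_U(\alpha_r,\alpha'_r))^2dr\Big),$$
where $\varpi_L$ is a bounded modulus of continuity in $u$ of the coefficients on $\{|z|\le L\}$. The right side tends to zero uniformly with $|z-z'|+|s-s'|+\rho(\alpha,\alpha')$. Since $f$ is bounded, and uniformly continuous on $\{|z|\le L\}$, it remains to take $L$ large. ∎

Choose increasing finite sets $U_k$ with dense union in $U$, and nested partitions $\pi_k$ of $[0,T]$ with mesh tending to zero. For consecutive points $t_i<t_{i+1}$ of $\pi_k$, set
$$N^k_{t_i,t_{i+1}}f=\min_{u\in U_k}P^u_{t_i,t_{i+1}}f.$$
Define $N^k_{s,t}:C_b\to C_b$ for general $s\le t$ in $\pi_k$ by composing these operators.

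**Lemma 4.2.** *Assume* (C). *Let $f\in C_b$, and let $s\le t$ belong to all the partitions. Then $N^k_{s,t}f\downarrow N_{s,t}f$ pointwise. Moreover,*
$$E\{f(F_t^{s,z,\alpha})\mid\mathcal F^W_s\}\ge N_{s,t}f(z)\quad\text{a.s., for every }\alpha\in\mathcal A. \tag{4.2}$$

*Proof.* Let $\mathcal A_k$ consist of the controls that equal, on each interval $(t_i,t_{i+1}]$ of $\pi_k$, an $\mathcal F^W_{t_i}$-measurable $U_k$-valued variable $a_i$. These sets increase, and their union is dense in $\mathcal A$. To see this, embed $U$ homeomorphically in $\ell^2$, approximate a control in $L^2$ by adapted step processes, and replace each value by a nearest point of $U_k$.

For $\alpha\in\mathcal A_k$ and $h\in C_b$, the Markov property gives
$$E\{h(F_{t_{i+1}})\mid\mathcal F^W_{t_i}\}=P^{a_i}_{t_i,t_{i+1}}h(F_{t_i})\ge N^k_{t_i,t_{i+1}}h(F_{t_i}).$$
Equality holds if $a_i$ is the first minimizer in the finite set $U_k$. By backward induction,
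$$E\{f(F_t)\mid\mathcal F^W_s\}\ge N^k_{s,t}f(z),$$
with equality for the control that makes this choice, with $h=N^k_{t_{i+1},t}f$, at every step. Hence $N^k_{s,t}f(z)=\min_{\alpha\in\mathcal A_k}Ef(F_t^{s,z,\alpha})$. Both assertions follow from density and Lemma 4.1. ∎

**Theorem 4.3.** *Assume* (C). *For $s\le t\le r$ we have $N_{s,r}=N_{s,t}N_{t,r}$ on $C_b$.*

*Proof.* Take partitions containing $s$, $t$, and $r$. The function $N^j_{s,t}N^k_{t,r}f$ decreases in both $j$ and $k$. Therefore
$$N_{s,r}f=\inf_kN^k_{s,t}N^k_{t,r}f=\inf_k\inf_jN^j_{s,t}N^k_{t,r}f=\inf_kN_{s,t}N^k_{t,r}f=N_{s,t}N_{t,r}f.$$
The last step exchanges the infima over $k$ and $\alpha$ and uses monotone convergence. ∎

## 5. The frozen HJB equation.

We now fix $g\in C_b$ and characterize $v(s,z)=N_{s,T}g(z)$ through the equation
$$\partial_sw+\min_{u\in U}\widetilde{\mathcal L}^u_sw=0\qquad\text{on }[0,T)\times\mathbb R^n. \tag{5.1}$$
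A continuous function $w$ on $[0,T]\times\mathbb R^n$ is a *subsolution* (resp., *supersolution*) of (5.1) if
$$\min_u(\partial_s+\widetilde{\mathcal L}^u_s)\varphi(s,z)\ge0\quad(\text{resp., }\le0)$$
whenever $\varphi\in C^{1,2}$, $s<T$, and $w-\varphi$ has a local maximum (resp., minimum) at $(s,z)$. Local extrema are taken relative to $[0,T]\times\mathbb R^n$.

**Proposition 5.1.** *Assume* (C). *Then $v$ is a subsolution and a supersolution of* (5.1).

*Proof.* Let $v-\varphi$ have a local maximum at $(s,z)$, normalized to be zero. Replace $\varphi$ by $\chi\varphi+(1-\chi)\|g\|_\infty$, where $\chi$ is a smooth cutoff of small support equal to one near $(s,z)$. Then $\varphi\ge v$ everywhere, and $\Lambda(r,y,u)=(\partial_r+\widetilde{\mathcal L}^u_r)\varphi(r,y)$ is continuous with compact support. Theorem 4.3, Itô's formula, and (4.1) give
$$0\le N_{s,s+h}[\varphi(s+h,\cdot)](z)-\varphi(s,z)=\inf_\alpha E\int_s^{s+h}\Lambda(r,F_r,\alpha_r)\,dr=h\min_u\Lambda(s,z,u)+o(h).$$
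At a local minimum, use $-\|g\|_\infty$ in the cutoff. The first inequality is then reversed. ∎

Uniqueness rests on the following test functions.

**Lemma 5.2.** *Assume* (C), *and let $f\in C_b$ and $0<t\le T$. For small $\varepsilon>0$ there are smooth functions $\phi_\varepsilon$ on $[0,t-\varepsilon]\times\mathbb R^n$, bounded by $\|f\|_\infty$, such that*

(i) *$(\partial_s+\widetilde{\mathcal L}^u_s)\phi_\varepsilon\ge0$ for all $u\in U$ and $s<t-\varepsilon$;*

(ii) *$\sup\{|\phi_\varepsilon(s,z)-N_{s,t}f(z)|:s\le t-\varepsilon,\ |z|\le R\}\to0$ as $\varepsilon\to0$, for every $R$.*

*Proof.* Let $\Gamma_\varepsilon=[0,\varepsilon]\times\{y\in\mathbb R^n:|y|\le\varepsilon\}$. Give the controller an additional variable $e=(e_0,e_1)\in\Gamma_1$, and use the coefficients
$$(\widetilde b,\widetilde\sigma)\big((r-e_0)^+,\,z-e_1,\,u\big).$$
They satisfy (C) with control set $U\times\Gamma_1$. Let $v_\varepsilon$ be the value function with control set $U\times\Gamma_\varepsilon$ and cost $f$ at time $t$. Each of its controls $(\alpha,e)$ is within $\rho$-distance $O(\varepsilon)$ of $(\alpha,0)$. So Lemma 4.1 shows that $v_\varepsilon(s,z)\to N_{s,t}f(z)$ locally uniformly on $[0,t]\times\mathbb R^n$.

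Take a smooth probability density $\kappa_\varepsilon$ supported in $\Gamma_\varepsilon$, and set
$$\phi_\varepsilon(s,z)=\int v_\varepsilon(s+e_0,z+e_1)\,\kappa_\varepsilon(e)\,de.$$
This function is smooth, has bounded derivatives, is bounded by $\|f\|_\infty$, and satisfies (ii).

Fix $u\in U$ and $e\in\Gamma_\varepsilon$, and let $F=F^{s,z,u}$. The process $r\mapsto F_{r-e_0}+e_1$ starts from $z+e_1$ at time $s+e_0$. It solves the new state equation with the constant control $(u,e)$ and a time-shifted Brownian motion. By uniqueness in law and Theorem 4.3,
$$v_\varepsilon(s+e_0,z+e_1)\le Ev_\varepsilon(s+h+e_0,F_{s+h}+e_1),\qquad s+h\le t-\varepsilon.$$
Integration against $\kappa_\varepsilon$ gives $\phi_\varepsilon(s,z)\le E\phi_\varepsilon(s+h,F_{s+h})$. Apply Itô's formula, divide by $h$, and let $h\downarrow0$ to obtain (i). ∎

**Lemma 5.3.** *Assume* (C). *Let $w$ be a supersolution of* (5.1) *of polynomial growth. If $w(t,\cdot)\ge f\in C_b$, then $w(s,\cdot)\ge N_{s,t}f$ for $s\le t$.*

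*Proof.* We may assume $s<t$. Choose $p\ge2$ larger than the growth exponent of $w$, and let $\psi(r,z)=e^{-\lambda r}\langle z\rangle^p$. By (C), for large $\lambda$ we have $(\partial_r+\widetilde{\mathcal L}^u_r)\psi\le-\psi$ for all $u$.

Fix $\delta>0$. The function $w-\phi_\varepsilon+\delta\psi$ attains its minimum over $[0,t-\varepsilon]\times\mathbb R^n$ at some $(s_\varepsilon,z_\varepsilon)$, and $z_\varepsilon$ stays bounded as $\varepsilon\to0$. For $r<t-\varepsilon$,
$$\min_u(\partial_r+\widetilde{\mathcal L}^u_r)(\phi_\varepsilon-\delta\psi)\ge\delta\psi>0.$$
Since $w$ is a supersolution, this forces $s_\varepsilon=t-\varepsilon$. By continuity and Lemma 5.2(ii), the minimum is therefore at least $w(t,z_\varepsilon)-f(z_\varepsilon)-o(1)\ge-o(1)$. Letting $\varepsilon\to0$ gives $w(s,\cdot)+\delta\psi(s,\cdot)\ge N_{s,t}f$. Now let $\delta\to0$. ∎

**Theorem 5.4.** *Assume* (C), *and let $w$ have polynomial growth. If $w$ is a supersolution of* (5.1) *with $w(T,\cdot)\ge g$, then $w\ge v$. If $w$ is a subsolution with $w(T,\cdot)\le g$, then $w\le v$.*

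*Proof.* The first assertion is Lemma 5.3 with $t=T$.

Let $w$ be a subsolution. For each $u\in U$, the function $-w$ is a supersolution of the equation with the one-point control set $\{u\}$. For that control set, $N$ is the linear operator $P^u$. So Lemma 5.3 shows, for $f\in C_b$, that
$$w(t,\cdot)\le f\quad\Longrightarrow\quad w(s,\cdot)\le P^u_{s,t}f\quad\text{for all }u\in U\text{ and }s\le t.$$
Take partitions containing $s$. Minimizing over $U_k$ and iterating backward from $T$ gives $w(s,\cdot)\le N^k_{s,T}g$. By Lemma 4.2, the right side decreases to $v(s,\cdot)$. ∎

## 6. The stochastic HJB equation.

We return to the random coefficients of section 3 and assume (H1)–(H3) throughout. Sections 4 and 5 apply for almost every $\omega$. We let $N_{s,t}$ act $\omega$ by $\omega$, and put $g=H\circ\eta_T$ and $v(s,z)=N_{s,T}g(z)$.

### 6.1. Identification of the value function.

**Lemma 6.1.** *Let $\xi$ be $\mathcal F^B_T$-measurable, and let $f$ be a bounded, continuous, $\mathcal F^B_T$-measurable random field on $\mathbb R^n$. Then $N_{s,t}f(\xi)$ is $\mathcal F^B_T$-measurable. For both $\mathcal H=\mathcal F^B_T$ and $\mathcal H=\mathcal G_s$,*
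$$N_{s,t}f(\xi)=\operatorname*{essinf}_{\alpha\in\mathcal A}E\{f(F_t^{s,\xi,\alpha})\mid\mathcal H\}=\operatorname*{essinf}_{\beta\in\widetilde{\mathcal A}}E\{f(F_t^{s,\xi,\beta})\mid\mathcal H\}\quad\text{a.s.}$$

*Proof.* After a change on a $dt\times dP$-null set, any $\beta\in\widetilde{\mathcal A}$ has sections $\beta(\omega,\cdot)\in\mathcal A$. For almost every $\omega$, the section of an Itô integral against $W$ is the integral of the section. This is clear for simple integrands, and it passes to limits in probability along a subsequence. Hence almost every section of $F^{s,\xi,\beta}$ solves the frozen equation with control $\beta(\omega,\cdot)$.

Let $\mathcal D$ be a countable dense subset of $\mathcal A$. By Lemma 4.1 and Fubini's theorem,
$$N_{s,t}f(\xi)=\inf_{\alpha\in\mathcal D}E\{f(F_t^{s,\xi,\alpha})\mid\mathcal F^B_T\}\quad\text{a.s.} \tag{6.1}$$
This proves measurability. Applying (4.2) to the sections gives
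$$E\{f(F_t^{s,\xi,\beta})\mid\mathcal H\}\ge N_{s,t}f(\xi),\qquad\beta\in\widetilde{\mathcal A},$$
first for $\mathcal H=\mathcal G_s$ and then, by conditioning, for $\mathcal H=\mathcal F^B_T$. Thus $Y=\inf_{\alpha\in\mathcal D}E\{f(F_t^{s,\xi,\alpha})\mid\mathcal H\}$ is at least $N_{s,t}f(\xi)$. But $E\{Y\mid\mathcal F^B_T\}\le N_{s,t}f(\xi)$ by (6.1). So $Y=N_{s,t}f(\xi)$ almost surely, and both equalities follow. ∎

**Theorem 6.2** (Bellman principle). *Assume* (H1)–(H3). *The field $v(s,\zeta_s(x))$ is a bounded continuous version of $V(s,x)$. The field $v$ is a continuous version of the wider-sense value function $\operatorname{essinf}_{\beta\in\widetilde{\mathcal A}}E\{g(F_T^{s,z,\beta})\mid\mathcal F^B_T\}$. For $s\le t\le T$,*
$$v(s,z)=\operatorname*{essinf}_{\beta\in\widetilde{\mathcal A}}E\{v(t,F_t^{s,z,\beta})\mid\mathcal G_s\}\quad\text{a.s.}$$

*Proof.* Continuity follows from Lemma 4.1. To identify the two value functions, apply Lemma 6.1 with $t=T$ and $f=g$, taking $\xi=\zeta_s(x)$ (with Lemma 3.2) and $\xi=z$. The last formula is Theorem 4.3 combined with Lemma 6.1 for $f=v(t,\cdot)$. ∎

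From now on $V$ denotes this continuous version.

### 6.2. Existence and uniqueness.

The following is [4, Definition 7.3], with the restriction $\tau<T$ made explicit. The essential infimum over $u$ used there is a minimum, by continuity and compactness.

**Definition 6.3.** *A continuous $\mathcal F^B_T$-measurable random field $w$ on $[0,T]\times\mathbb R^n$ is a stochastic viscosity subsolution (resp., supersolution) of* (1.3) *if the following hold.*

(i) *Almost surely, $w(T,\cdot)\le H$ (resp., $\ge H$).*

(ii) *For all $(\tau,\xi)\in L^2(\mathcal F^B_T;[0,T]\times\mathbb R^n)$ and all $\mathcal F^B_T$-measurable random fields $\varphi$ with $C^{1,2}$ paths,*
$$\partial_t\varphi(\tau,\zeta_\tau(\xi))+\min_{u\in U}\mathcal L^u[\varphi(\tau,\zeta_\tau(\cdot))](\xi)\ge0\quad(\text{resp., }\le0)$$
*almost surely on the event that $\tau<T$ and $w(t,x)-\varphi(t,\zeta_t(x))$ has a local maximum (resp., minimum) at $(\tau,\xi)$.*

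*A stochastic viscosity solution is a field that is both.*

**Lemma 6.4.** *Condition* (ii) *holds if and only if, for almost every $\omega$, the function $\widetilde w(t,z)=w(t,\eta_t(z))$ is a subsolution (resp., supersolution) of* (5.1).

*Proof.* We treat subsolutions; the other case is symmetric. Recall (3.2), and that $(t,z)\mapsto(t,\eta_t(z))$ is a homeomorphism. Condition (ii) thus says that
$$\min_u(\partial_t+\widetilde{\mathcal L}^u_t)\varphi\ge0 \tag{6.2}$$
at $(\tau,\zeta_\tau(\xi))$, almost surely on the event that $\tau<T$ and $\widetilde w-\varphi$ has a local maximum there. The "if" part follows.

Conversely, let $q$ be a polynomial with rational coefficients, and let $Q\subset[0,T)\times\mathbb R^n$ be a closed box with rational vertices. Let $(\tau,z)$ be the lexicographically first maximizer of $\widetilde w-q$ on $Q$. It is measurable: $\tau\le a$ exactly when the maximum over $Q\cap\{t\le a\}$ equals that over $Q$, and the other coordinates are treated in turn. Apply (ii) with $\varphi=q$ and $\xi=\eta_\tau(z)\mathbf 1_{\{|\eta_\tau(z)|\le j\}}$, $j\ge1$. Outside one null set, and for all pairs $(q,Q)$, we find that $q$ satisfies (6.2) at $(\tau,z)$ whenever this point is interior to $Q$ relative to $[0,T)\times\mathbb R^n$.

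Fix $\omega$ outside this null set. Suppose that $\varphi\in C^{1,2}$ and that $\widetilde w-\varphi$ has a local maximum at $(t_0,z_0)$, with $t_0<T$. Adding $|t-t_0|^2+|z-z_0|^4$ to $\varphi$ does not affect (6.2) at this point. It makes the maximum strict on a small rational box $Q$ containing the point in its relative interior. Choose rational polynomials $q_j\to\varphi$ in $C^{1,2}(Q)$. The maximizers of $\widetilde w-q_j$ on $Q$ converge to $(t_0,z_0)$, and (6.2) passes to the limit. ∎

We can now prove the main theorem.

**Theorem 6.5.** *Assume* (H1)–(H3). *Then $V$ is a stochastic viscosity solution of* (1.3). *If $w$ is a stochastic viscosity subsolution (resp., supersolution) that almost surely has polynomial growth, then almost surely $w\le V$ (resp., $w\ge V$) on $[0,T]\times\mathbb R^n$. In particular, $V$ is the unique stochastic viscosity solution of polynomial growth.*

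*Proof.* By Theorem 6.2, $V(t,\eta_t(z))=v(t,z)$ and $V(T,\cdot)=H$. Proposition 5.1 and Lemma 6.4 show that $V$ is a solution.

If $w$ has polynomial growth, so does $\widetilde w$, because $\eta$ does. By Lemma 6.4, for almost every $\omega$ we may apply Theorem 5.4 to $\widetilde w$. It gives $\widetilde w\le v$ (resp., $\ge v$). Substitute $z=\zeta_t(x)$. ∎

**Remark 6.6.** Uniqueness is stated in [4] without a growth condition, but some such condition is necessary. Take $n=d=1$, $b=\theta=H=0$, and $\sigma=1$. Then $V=0$, while Tychonoff's example [19], after reversing and rescaling time, is a nonzero smooth solution of (1.3).

The restriction $\tau<T$ is also necessary. In the same example, $V-\varphi$ with $\varphi=T-t$ is maximal at $t=T$, although $\partial_t\varphi+\mathcal L^u\varphi=-1$.

## 7. Appendix (the flow for several noises).

We prove Lemma 3.1 for arbitrary $m$. When $\theta$ is unbounded, the Itô correction $c$ need not be globally Lipschitz, so the usual flow estimates do not apply directly (see [13] for a survey). We use instead an energy estimate for expected products of derivatives, a device taken from Beck, Flandoli, Gubinelli, and Maurelli [2]. As in [4], a Sobolev embedding then gives pathwise bounds.

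In Steps 1 and 2, $\theta$ is smooth with compact support. Then $\eta$ is a flow of smooth diffeomorphisms whose derivatives have moments of all orders [12, section 4.6]. Constants depend on $\theta$ only through a bound for $|\theta(0)|+\sum_{i=1}^4\|D^i\theta\|_\infty$. We shall show that
$$E\sup_{t,z}\ \langle z\rangle^{-1/4}\Big(|[D\eta_t(z)]^{-1}|+\sum_{i=1}^3|D^i\eta_t(z)|\Big)\le C. \tag{7.1}$$

*Step 1: moments.* Let $Z_t(z)$ list the entries of $(D\eta)^{-1},D\eta,\dots,D^4\eta$. We claim that, for every $p\ge1$,
$$\sup_{t\le T}\int_{\mathbb R^n}E|Z_t(z)|^p\,\langle z\rangle^{-n-1}dz\le C_p. \tag{7.2}$$

Give weight $i$ to the entries of $D^i\eta$, and weight one to those of $(D\eta)^{-1}$. Differentiate (3.1), and use $d(D\eta)^{-1}=-\sum_k(D\eta)^{-1}D\theta_k(\eta)\circ dB^k$. The Stratonovich differential of each entry is a combination of monomials in $Z$ of the same weight. Its coefficients are derivatives of $\theta$ of orders one to four, evaluated at $\eta$.

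Consequently the vector $Y$ of all monomials up to a given weight satisfies $Y_t=M_tY_0$, where $Y_0$ is constant and
$$dM=\sum_kA_k(\eta)M\circ dB^k,\qquad M_0=I,\qquad |A_k|\le C.$$
The function $\bar M(t,z)=EM_t(z)$ is smooth in $z$ and equals $I$ off the support of $\theta$. The Markov property gives $\bar M(t+h,z)=E[\bar M(t,\eta_h(z))M_h(z)]$. By Itô's formula,
$$\partial_t\bar M=\frac12\sum_k\mathcal X_k^2\bar M,\qquad\text{where }\ \mathcal X_kG=\theta_k\cdot\nabla G+GA_k.$$

We work in $L^2(\langle z\rangle^{-n-1}dz)$. Since $|\operatorname{div}(\langle z\rangle^{-n-1}\theta_k)|\le C\langle z\rangle^{-n-1}$, integration by parts gives
$$|(\mathcal X_kG,G')+(G,\mathcal X_kG')|\le C\|G\|\,\|G'\|.$$
Taking $G=\bar M$ and $G'=\mathcal X_k\bar M$, we obtain
$$\frac d{dt}\|\bar M\|^2=\sum_k(\bar M,\mathcal X_k^2\bar M)\le\sum_k\big(C\|\bar M\|\,\|\mathcal X_k\bar M\|-\|\mathcal X_k\bar M\|^2\big)\le C\|\bar M\|^2.$$
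Thus $\|\bar M(t,\cdot)\|\le C$, and $\int|EY_t(z)|\langle z\rangle^{-n-1}dz\le C$ because the measure is finite. Every even power of an entry of $Z$ occurs in some $Y$, so (7.2) follows.

*Step 2: suprema.* Let $y$ be an entry of $(D\eta)^{-1}$, $D\eta$, $D^2\eta$, or $D^3\eta$. Put $f=y^8$ and $p=4n+8$. Both $f$ and $Df$ are polynomials in $Z$. The Stratonovich differential of $f$ involves only three derivatives of $\theta$. Hence its Itô coefficients are bounded by $C\langle\eta\rangle\langle Z\rangle^\ell$ for some fixed $\ell$. Also $E\langle\eta_t(z)\rangle^{2p}\le C\langle z\rangle^{2p}$, since the Itô coefficients of (3.1) grow linearly.

Let $Q=a+[0,1]^n$ with $a\in\mathbb Z^n$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, together with (7.2), give
$$\int_QE\big(|f_t|^p+|Df_t|^p\big)dz\le C\langle a\rangle^{n+1},\qquad\int_QE|f_t-f_s|^pdz\le C\langle a\rangle^{n+1+p}|t-s|^{p/2}.$$
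Since $p/4>n+1$, the space $W^{1/4,p}((0,T)\times Q)$ embeds in the bounded continuous functions [7, Theorem 8.2]. Splitting the increments in its norm into space and time increments yields
$$\sup_{[0,T]\times Q}|f|^p\le C\int_0^T\!\!\int_Q\big(|f_t|^p+|Df_t|^p\big)dz\,dt+C\int_0^T\!\!\int_0^T\!\!\int_Q\frac{|f_t-f_s|^p}{|t-s|^{1+p/4}}\,dz\,ds\,dt.$$
The expectation of the right side is at most $C\langle a\rangle^{n+1+p}$. Multiply by $\langle a\rangle^{-2p}$ and sum over $a$. This gives $E\sup_{t,z}(\langle z\rangle^{-1/4}|y|)^{8p}\le C$, and (7.1) follows.

*Step 3: approximation.* Let $\theta$ satisfy (H2). Mollify it at scale $1/j$ and multiply by $\chi(\cdot/j)$, where $\chi$ is a smooth cutoff equal to one near the origin. The resulting fields $\theta^j$ converge to $\theta$ in $C^2_{loc}$. Since $\theta$ grows at most linearly, their flows $\eta^j$ satisfy (7.1) with one constant.

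The stopping and Gronwall argument of Lemma 4.1 shows that $\eta^j(z)\to\eta(z)$ in probability, uniformly in $t$, for each $z$. It also shows that $\eta$ is continuous in $z$ in the same sense. Pass to a subsequence along which the convergence is almost sure for all rational $z$.

By Fatou's lemma, almost every $\omega$ has a further subsequence along which the suprema in (7.1) stay bounded. Along it, the maps $\eta^j_t$ are bounded in $C^3$ on every ball, uniformly in $t$. Convergence at rational points and interpolation then give convergence in $C([0,T];C^2)$ on every ball. The limit inherits properties (i) and (ii) of Lemma 3.1. It is the continuous extension of $\eta$ from the rational points, so it is adapted and is a version of $\eta$. ∎
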